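# A Short Proof of the Optimality of the Exponential Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aldà and Simon proved that the exponential mechanism has the least average error among all ε-differentially private mechanisms on a graph with a transitive automorphism group and a regular layer sequence. We give a short, self-contained proof of their theorem, covering all three linear programs in its statement. We subtract the exponential mechanism from an arbitrary competitor and average the difference over the input/output pairs at each distance. These averages can change sign only from negative to non-negative, and optimality follows in one line. The same proof applies to every distance-regular graph and every non-decreasing loss function.

## 1 Introduction

Differential privacy [5] requires that similar databases lead to similar output distributions. A mechanism meeting this requirement cannot always answer correctly, and one would like to know how small its error can be. A natural candidate for the optimum is the exponential mechanism [9], which makes an answer exponentially less likely as its error grows. Aldà and Simon [1, Theorem 1] showed that it is indeed optimal when inputs and outputs are the nodes of a sufficiently regular graph, the input is uniformly distributed, and the error is the graph distance. They also showed that it solves two related linear programs.

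Their proof is a chain of reductions among five linear programs. It rescales a feasible solution, selects its best column, and copies that column to all outputs by means of automorphisms (Lemma 2 of [1]). It then splits the program into subproblems and relaxes them (Lemma 3), and shows that their solutions can be made constant on layers (Lemma 5). This leaves a program with one variable per layer, whose solution is stated without proof (Lemma 4).

In this paper, we replace the chain by a direct comparison. Along every edge leading away from the output, the exponential mechanism meets the privacy constraint with equality. Subtracting it from a competitor therefore preserves these constraints. They force the layer averages of the difference to stay non-negative once they have become non-negative, so the competitor can only have moved probability from small errors to large ones. From the reductions in [1], we keep only the count of edges between consecutive layers. We transform no solution and solve no auxiliary program. The whole proof is in Section 3. Section 4 records some by-products, and Section 5 shows that the assumption on the layers cannot be dropped.

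**Related Work.** Ghosh et al. [6] used linear programming to find optimal mechanisms for counting queries, and Brenner and Nissim [3] studied optimality through the graph of privacy constraints. The only earlier proof of the full theorem that we know of is the one in [1], but two older results are close to it.

Wang et al. [10] determine the least expected Hamming distortion under a uniform prior, which corresponds to the case of Hamming graphs. They too sum the privacy constraints over the edges between consecutive layers. They then remove one layer at a time through a sequence of optimization problems (Lemma 1 in the appendix of the arXiv version). Holohan et al. [7] consider a related question for product mechanisms. Alvim et al. [2] prove that the same mechanism maximizes the probability of an exactly correct answer on distance-regular graphs and on a class of vertex-transitive graphs. Their argument symmetrizes the competing mechanism, and their result does not cover the expected distance.

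Averaging over layers is thus taken from [1,2,10]. Deducing an inequality between expectations from a single change of sign is also classical; see Karlin and Novikoff [8] for a general theory. Our contribution is the observation that these two devices, applied to the difference of two solutions, make the reductions unnecessary.

## 2 Preliminaries

Let $G=(\mathcal K,E)$ be a finite connected graph with $K$ nodes, distance function $d$ and diameter $D$. Nodes represent databases, and edges join neighboring databases. We fix $\varepsilon>0$ and write $\gamma=e^{-\varepsilon}$. A mechanism is described by the probabilities $p(y|x)$ of answering $y\in\mathcal K$ on input $x\in\mathcal K$.

**Definition 1 ([5]).** A mechanism $p$ is *ε-differentially private* if
$$p(y|x')\ge\gamma\, p(y|x)\qquad\text{for all } y\in\mathcal K \text{ and all adjacent } x,x'. \tag{1}$$

**Definition 2 ([9]).** The *exponential mechanism* with utility $-d$ is
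$$q(y|x)=\frac{\gamma^{d(x,y)}}{\sum_{z\in\mathcal K}\gamma^{d(x,z)}}\ .$$

The $i$-th *layer* around $y$ is $S_i(y)=\{x: d(x,y)=i\}$. Following [1], we say that $G$ has a *regular layer sequence w.r.t. $y$* if, for each $i$, all nodes of $S_i(y)$ have equally many neighbors in $S_{i-1}(y)$, and all have equally many neighbors in $S_{i+1}(y)$. The automorphism group of $G$ is *transitive* if any node can be mapped to any other by an automorphism.

## 3 Optimal Mechanisms and a Change of Sign

The average error of $p$ on a uniformly distributed input is
$$f(p)=\frac1K\sum_{x,y\in\mathcal K}p(y|x)\,d(x,y)\ .$$
The theorem of Aldà and Simon concerns three linear programs. Each minimizes $f(p)$ over the arrays $p\ge 0$ that satisfy (1) and one of the following normalizations:
$$
\begin{aligned}
\mathrm{LP}[1]:&\quad \textstyle\sum_{y}p(y|x)=1 \ \text{ for every } x,\\
\mathrm{LP}[2]:&\quad \textstyle\sum_{x,y}p(y|x)=K,\\
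\mathrm{LP}[3]:&\quad \textstyle\sum_{x}p(y|x)=1 \ \text{ for every } y.
\end{aligned}
$$
Thus LP[1] asks for the best ε-differentially private mechanism, and LP[2] is a relaxation of both LP[1] and LP[3]. We first check feasibility.

**Lemma 1.** *If $G$ has a transitive automorphism group, then the layer sizes $s_i=|S_i(y)|$, $0\le i\le D$, are positive and independent of $y$, and $q$ is feasible for all three programs.*

*Proof.* Automorphisms preserve distances, so $s_i$ does not depend on $y$. A shortest path of length $D$ shows that $s_i>0$. Hence $q(y|x)=\gamma^{d(x,y)}/Z$ with the constant $Z=\sum_i s_i\gamma^i$. This expression is symmetric in $x$ and $y$, so it meets all three normalizations. It satisfies (1) because $d(x',y)\le d(x,y)+1$ for adjacent $x,x'$. □

We can now prove the main result.

**Theorem 1 (Aldà and Simon [1]).** *Let $G$ have a transitive automorphism group and a regular layer sequence w.r.t. every node. Then the exponential mechanism $q(y|x)\propto\exp(-\varepsilon\, d(x,y))$ is an optimal solution of* LP[1], LP[2] *and* LP[3].

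*Proof.* By Lemma 1, it suffices to show that $f(p)\ge f(q)$ for every feasible solution $p$ of LP[2]. Put $h=p-q$, and let
$$\delta_i=\frac1{K s_i}\sum_{y\in\mathcal K}\ \sum_{x\in S_i(y)}h(y|x)$$
be the average of $h$ over the pairs at distance $i$. Since $p$ and $q$ have the same total mass,
$$\sum_{i=0}^D s_i\delta_i=0\ . \tag{2}$$

Fix $y$ and $i<D$. For every edge from $x\in S_i(y)$ to $x'\in S_{i+1}(y)$, we have $q(y|x')=\gamma\,q(y|x)$. Subtracting this from (1) gives
$$h(y|x')\ge\gamma\,h(y|x)\ . \tag{3}$$
Such edges exist, and by regularity they cover the nodes of $S_i(y)$ equally often, and likewise the nodes of $S_{i+1}(y)$. Averaging (3) over these edges therefore yields
$$\frac1{s_{i+1}}\sum_{x'\in S_{i+1}(y)}h(y|x')\ \ge\ \frac{\gamma}{s_i}\sum_{x\in S_i(y)}h(y|x)\ ,$$
and averaging over $y$ yields
$$\delta_{i+1}\ge\gamma\,\delta_i\ . \tag{4}$$

Let $t$ be the least index with $\delta_t\ge0$, which exists by (2). Then $\delta_i<0$ for $i<t$, and $\delta_i\ge0$ for $i\ge t$ by (4). Using (2) once more, we obtain
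$$f(p)-f(q)=\sum_{i=0}^D i\,s_i\delta_i=\sum_{i=0}^D (i-t)\,s_i\delta_i\ \ge\ 0\ , \tag{5}$$
because every term of the last sum is non-negative. □

## 4 Additional Remarks on the Proof

The proof used transitivity only to make the layer sizes independent of $y$. In (5), it used only that the cost is non-decreasing in the distance. Both observations give extensions.

Recall that $G$ is *distance-regular* [4] if there are numbers $b_i,c_i$ such that, for every $y$, each node of $S_i(y)$ has $b_i$ neighbors in $S_{i+1}(y)$ and $c_i$ neighbors in $S_{i-1}(y)$. The graphs in Theorem 1 have this property, but a distance-regular graph need not have a transitive automorphism group.

**Corollary 1.** *Let $G$ be distance-regular and let $L:\{0,\dots,D\}\to\mathbb R$ be non-decreasing. Then $q$ is optimal for all three programs with the objective*
$$f_L(p)=\frac1K\sum_{x,y}p(y|x)\,L(d(x,y))\ .$$
*It also minimizes the worst-case expected loss $\max_x\sum_y p(y|x)L(d(x,y))$ among all ε-differentially private mechanisms.*

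*Proof.* We have $|S_0(y)|=1$ and $c_{i+1}|S_{i+1}(y)|=b_i|S_i(y)|$, where $c_{i+1}\ge1$ for $i<D$. So the layer sizes do not depend on $y$, and the arguments of Section 3 apply with (5) replaced by
$$f_L(p)-f_L(q)=\sum_{i=0}^D\bigl(L(i)-L(t)\bigr)s_i\delta_i\ge0\ .$$
The worst-case expected loss of a mechanism $p$ is at least $f_L(p)$, whereas $q$ has expected loss $f_L(q)$ on every input. This gives the second assertion. □

The choice $L(0)=0$ and $L(i)=1$ for $i\ge1$ corresponds to the distance-regular case of the result of Alvim et al. [2]. Returning to the objective $f$, we can also read off all optimal solutions from (5).

**Corollary 2.** *Under the assumptions of Theorem 1, the optimal solutions of* LP[2] *are exactly the arrays $p(y|x)=\lambda_y\,q(y|x)$ with $\lambda_y\ge0$ and $\sum_y\lambda_y=K$. In particular, $q$ is the only optimal solution of* LP[3].

*Proof.* Each such array is feasible and has $\delta_i=0$ for all $i$, so it is optimal.

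Conversely, let $p$ be optimal. Then $t=0$, since otherwise the term with $i=0$ in the last sum of (5) would be positive. Hence all $\delta_i$ are non-negative, and by (2) they all vanish. So (4) holds with equality, and therefore so does every inequality (3). Following shortest paths from $y$, we get $p(y|x)=\gamma^{d(x,y)}p(y|y)$. Thus $p(y|x)=\lambda_y\,q(y|x)$ with $\lambda_y=\sum_x p(y|x)$. These numbers sum to $K$, and in LP[3] they all equal 1. □

## 5 A Toy Example: the Doubled Cycle

The regular layer sequence entered the proof only in the passage from (3) to (4). The following example shows that the theorem fails without it.

Let $\mathcal K=\mathbb Z_4\times\mathbb Z_2$, and let $\rho(x,y)$ be the distance between the first coordinates of $x$ and $y$ on the 4-cycle. Join distinct nodes $x,y$ whenever $\rho(x,y)\le1$. Translations are automorphisms, so the automorphism group is transitive. The layers have sizes 1, 5 and 2. They are not regular: one node of $S_1(y)$ has no neighbor in $S_2(y)$, while the other four have two.

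Consider the mechanism $p(y|x)=\gamma^{\rho(x,y)}/(2+4\gamma+2\gamma^2)$. It satisfies (1) by the triangle inequality for $\rho$. Summing over the eight outputs gives
$$f(q)=1+\frac{2\gamma^2-1}{1+5\gamma+2\gamma^2}\qquad\text{and}\qquad f(p)=1+\frac{2\gamma^2-1}{2+4\gamma+2\gamma^2}\ .$$
The second denominator exceeds the first by $1-\gamma>0$. Hence $f(p)<f(q)$ whenever $2\gamma^2>1$, that is, whenever $\varepsilon<\frac12\ln2$.
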